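# Anchors Are Necessary for Sample-Optimal Non-Adaptive Q-Learning with Linear Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a discounted Markov decision process (MDP) with effective horizon $H=1/(1-\gamma)$ whose transition probabilities are linear in $K$ known features. When $K$ anchor pairs generate all features by convex combination, Yang and Wang (2019) find an $\epsilon$-optimal policy using $\tilde O(KH^3/\epsilon^2)$ queries, all fixed in advance. We prove a converse: on any feature set, queries fixed in advance attain the rate $O(H^3/\epsilon^2)$ if and only if finitely many anchors exist. In general the cost is governed by a geometric quantity $\Lambda$, the effective anchor number. We show that $O(K\Lambda H^3/\epsilon^2)$ samples suffice, and that $\Omega(\Lambda H^3/\epsilon^2)$ are necessary once one coordinate is reserved for a terminal state. As a result, the worst-case non-adaptive sample complexity is $\epsilon^{-2}$ times $H^{7/2}$ for three features, $H^4/\log H$ for four, and $K^2H^4$ for five or more, up to absolute constants. Every horizon exponent between 3 and 4 occurs.

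## 1 Introduction

The simplest way to learn from a simulator is to decide where to sample, collect the data, and then plan. In a tabular MDP with $S$ states and $A$ actions this loses only logarithms. Sampling all pairs equally often attains the minimax rate $\tilde\Theta(SAH^3/\epsilon^2)$ (Azar et al., 2013; Sidford et al., 2018).

Suppose now that the transition kernel is linear in a known feature vector $\phi(s,a)\in\mathbb R^K$. Yang and Wang (2019) gave two algorithms for this model, and both fix their queries in advance. The first uses $\tilde O(KL^2H^7/\epsilon^2)$ samples, where $L$ is a regularity constant of the features. The second uses $\tilde O(KH^3/\epsilon^2)$ samples, but requires every feature vector to be a convex combination of $K$ *anchors*.

Later work obtained the cubic rate without anchors by choosing new queries after estimating variances (Kitamura et al., 2023). For queries fixed in advance, the general upper bounds are of order $H^4$ (Jia et al., 2019; Taupin et al., 2022), while the best lower bound is $\Omega(K^2H^3/\epsilon^2)$ (Weisz et al., 2022). This leaves two questions.

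**Q1:** For which features can a non-adaptive algorithm reach the cubic rate?

**Q2:** What is the optimal rate for the other features, and how is it attained?

For **Q1**, we prove a lower bound that applies to every feature set (Theorem 1). It implies that if some non-adaptive algorithm uses $TH^3/\epsilon^2$ samples, then $O(KT\log 2T)$ state-action pairs are anchors up to an error $O(T/H)$. In particular, the cubic rate holds as $H\to\infty$ exactly when finitely many anchors exist (Corollary 3).

For **Q2**, we define an effective anchor number $\Lambda\in[K,KH]$ and give a non-adaptive algorithm that uses $O(K\Lambda H^3/\epsilon^2)$ samples (Theorem 2). Together with the lower bounds, this determines the worst case in every dimension, with no logarithmic gap (Theorem 5).

| Number of features | $K=2$ | $K=3$ | $K=4$ | $K\ge5$ |
|---|---|---|---|---|
| $\epsilon^2\times$ non-adaptive sample complexity | $\Theta(H^3)$ | $\Theta(H^{7/2})$ | $\Theta(H^4/\log H)$ | $\Theta(K^2H^4)$ |

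The hard features are ordinary ones. The exponent $7/2$ already arises for $(1,z,z^2)$ with $z\in[0,1]$. Since adaptive algorithms need only $\tilde O(K^2H^3/\epsilon^2)$ samples for small $\epsilon$, adaptivity is worth a factor of nearly $H$ with just five features.

Section 6 discusses earlier work and the ideas we borrow. Complete proofs are in the appendix.

## 2 Markov Decision Process, Feature Bodies, Anchors

### 2.1 Preliminaries

An MDP has a finite state set $\mathcal S$, action sets $\mathcal A_s$, known rewards $r(s,a)\in[0,1]$, a kernel $P$ and a discount factor $\gamma$. A policy $\pi$ assigns an action to each state. Its value is $v^\pi$, and it is *$\epsilon$-optimal* if $\|v^*-v^\pi\|_\infty\le\epsilon$. We use the linear transition model of Yang and Wang:
$$P(s'\mid s,a)=\phi(s,a)^\top\psi(s'),$$
where $\phi$ is known and $\psi:\mathcal S\to\mathbb R^K$ is unknown. The features span $\mathbb R^K$, and $K\ge2$. Action sets are finite, or are compact metric spaces on which $r$ and $\phi$ are continuous.

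Throughout, $0<\epsilon\le1$, and $H=1/(1-\gamma)$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants. The total mass of a measure $\nu$ is $|\nu|$.

**Definition 1 (Feature Body).** The *feature body* is $X=\operatorname{conv}\{\phi(s,a)\}$.

Transition probabilities sum to one, so $X$ lies in a hyperplane that misses the origin. Hence every affine function on $X$, including a constant, is linear. Any compact convex set of dimension $K-1$ in such a hyperplane is a feature body. Each $x\in X$ defines a distribution $P_x=x^\top\psi(\cdot)$ on $\mathcal S$.

**Definition 2 (Non-Adaptive Sample Complexity).** A query at $(s,a)$ returns an independent draw from $P(\cdot\mid s,a)$. An algorithm is *non-adaptive* if it chooses all its queries before seeing any answer. The choice may be random and may depend on everything except $\psi$. Let $N_X$ be the least number of queries with which such an algorithm finds an $\epsilon$-optimal policy, with probability at least $2/3$, in every MDP with discount factor $\gamma$ and feature body $X$.

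We will use the theorem of Kiefer and Wolfowitz (1960). It gives a probability measure $\rho$ on at most $K(K+1)/2$ feature vectors such that
$$\max_X g^2\le K\int g^2\,d\rho\qquad\text{for every linear }g.\tag{1}$$

### 2.2 Effective Anchor Numbers

**Definition 3 (Balanced Measures).** Let $\mathcal P$ be the set of linear functions $p$ with $1\le p\le H$ on $X$. A finite measure $\nu$ on $X$ is *balanced* if
$$\max_X\frac{g^2}{p}\le\int\frac{g^2}{p}\,d\nu\qquad\text{for all }p\in\mathcal P\text{ and all linear }g.\tag{2}$$
It is *weakly balanced* if (2) holds for $g\equiv1$. The *effective anchor number* $\Lambda=\Lambda(X,H)$ is the infimum of $|\nu|$ over balanced measures. The *weak anchor number* $\tau\le\Lambda$ is the infimum over weakly balanced measures.

**Remark 1 (Interpretation).** Regard $p$ as an unknown noise variance and $g$ as a signal. A query at $x$ then carries information $g(x)^2/p(x)$. Condition (2) says that $\nu$ is always as informative as one query at the point that is best in hindsight.

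### 2.3 Relation to Anchors

Let $\mathcal F$ be the set of linear functions $f$ with $\min_Xf=0$ and $\max_Xf=1$. A finite set $Y\subset X$ is a set of *$\lambda$-anchors* if $\min_Yf\le\lambda$ for every $f\in\mathcal F$. For $\lambda=0$ this means $\operatorname{conv}Y=X$, which is the anchor assumption of Yang and Wang.

Anchors give balanced measures, and weakly balanced measures give approximate anchors.

**Proposition 1.**

(a) $K\le\Lambda\le KH$.

(b) If $X$ has $M$ exact anchors, then $\Lambda\le M$.

(c) Let $\lambda\le1/128$. If $\nu\{f\le\lambda\}\ge1$ for all $f\in\mathcal F$, then $\Lambda\le3(1+128\lambda H)|\nu|$. This applies to the counting measure on a set of $\lambda$-anchors.

**Proposition 2.** Every feature map with body $X$ has $O(K\tau\log2\tau)$ state-action pairs whose features are $(5\tau/H)$-anchors.

## 3 Information-Theoretic Cost of Fixing the Queries

We say that $X$ has a *terminal coordinate* if $K\ge3$ and $X=\operatorname{conv}(X_0\cup\{x_\dagger\})$, where $X_0$ is a feature body in a $(K-1)$-dimensional subspace that does not contain $x_\dagger$. This is the case when a terminal state has its own indicator feature.

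**Theorem 1 (Lower Bound for Every Feature Body).**

(a) For every $X$, we have $N_X\ge c\,\tau H^3/\epsilon^2$.

(b) If $X$ has a terminal coordinate, then $N_X\ge c\,\Lambda H^3/\epsilon^2$.

If $X$ is a polytope, the hard MDPs are finite.

In the hard instance, a rewarding state is left with probability about $1/H$ per step. Acting well requires knowing this probability to within $\epsilon/H^2$. The exit probability is linear on $X$, and it is small only near one part of the boundary. Queries there have variance about $1/H$, while distant queries have constant variance. An adaptive learner can locate this part first. A non-adaptive learner must prepare for every part of the boundary.

## 4 A Non-Adaptive Parametric Q-Learning Method

### 4.1 Algorithm

For $w\in\mathbb R^K$ let $V_w(s)=\max_a[r(s,a)+\gamma\phi(s,a)^\top w]$, and let $\pi_w$ be a maximizing policy. Define
$$\|w\|=\max_{x\in X}|x^\top w|,\qquad \Psi V=\sum_{s}\psi(s)V(s).$$
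Then $x^\top\Psi V$ is the mean of $V$ under $P_x$.

Fix a balanced measure $\nu$ with $|\nu|\le2\Lambda$ that is supported on finitely many feature vectors (Lemma 6). Put $\mu=\nu/|\nu|$.

**Algorithm 1.** Set $J=\lceil\log_2(H/\epsilon)\rceil$ and $w=0$. For $j=J,J-1,\dots,1$, let
$$b=2^j\epsilon,\quad \delta=\frac{2^{-j}}6,\quad \zeta=\frac b{50H},\quad m=\lceil CK^2H^2J\rceil,\quad n=\Big\lceil \frac{CK\Lambda}{\delta}\Big(\frac{H^3}{b^2}+H^2\Big)\Big\rceil,$$
and perform the following steps with fresh samples.

1. **Reference value.** Let $V$ be $V_w$ clipped to $[0,H]$.
2. **Coarse batch.** Query each $x$ in the support of $\rho$ exactly $\lceil m\rho(x)\rceil$ times, obtaining pairs $(x_i,s_i)$. For $U:\mathcal S\to\mathbb R$ put $\hat\Psi U=(\sum_ix_ix_i^\top)^{-1}\sum_ix_iU(s_i)$.
3. **Weights.** Put
$$\hat\omega(x)=H+\gamma\max\{0,\ x^\top\hat\Psi(V^2)-(x^\top\hat\Psi V)^2\},\qquad \Sigma=\int \frac{xx^\top}{\hat\omega(x)}\,d\mu(x).$$
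4. **Fine batch.** Draw $x_1,\dots,x_n$ independently from $\mu$, query them to obtain $s_1,\dots,s_n$, and set
$$\hat u=\hat\Psi V+\frac1n\sum_{i=1}^n\Sigma^{-1}x_i\,\frac{V(s_i)-x_i^\top\hat\Psi V}{\hat\omega(x_i)}.$$
5. **Update.** Let $W$ be a $\zeta$-net of the ball $\{w':\|w'-w\|\le2b\}$ with $|W|\le(1+200H)^K$. Replace $w$ by a minimizer over $w'\in W$ of $\|w'-\hat u-\hat\Psi(V_{w'}-V)\|$.

Output $\pi_w$.

No query depends on an earlier answer, so all queries can be issued at the start.

### 4.2 Sample Complexity

**Theorem 2 (Upper Bound for Every Feature Body).** With probability at least $2/3$, Algorithm 1 outputs an $\epsilon$-optimal policy. It uses at most $CK\Lambda H^3/\epsilon^2$ samples.

*Proof sketch.* The variance of $V$ under $P_x$ is a minimum of nonnegative linear functions of $x$. Condition (2) therefore makes one design good for every variance profile at once. The weighted estimate $\hat u$ has error proportional to the local standard deviation at every $x$. The law of total variance bounds the accumulation of these errors, and each phase halves the distance to the optimal parameter. ∎

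**Corollary 3 (Anchors Are Necessary and Sufficient).** Let $T\ge1$.

(a) If $N_X\le TH^3/\epsilon^2$, then some $O(KT\log2T)$ state-action pairs are $O(T/H)$-anchors.

(b) If $M$ pairs are $(T/H)$-anchors and $T\le H/128$, then $N_X\le CKMT\,H^3/\epsilon^2$.

(c) For fixed $X$ and $\epsilon$, we have $N_X=O(H^3)$ as $H\to\infty$ if and only if $X$ has finitely many exact anchors.

**Remark 2 (Finite MDPs).** A finite MDP always has finitely many anchors, though possibly as many as it has pairs. Parts (a) and (b) are the informative statements in that case.

## 5 Sharp Dependence on the Horizon

### 5.1 Regular Features

Yang and Wang's regularity condition asks for $K$ pairs whose feature matrix $\Phi_{\mathcal K}$ satisfies $\|\phi(s,a)^\top\Phi_{\mathcal K}^{-1}\|_1\le L$ for all $(s,a)$. We call such features *$L$-regular*. The next theorem shows how far their bound $\tilde O(KL^2H^7/\epsilon^2)$ can be lowered without adaptivity.

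**Theorem 4.** For all $K,L\ge7$, there is a family of finite MDPs with $L$-regular features on which every non-adaptive algorithm needs
$$c\,K\min\{L^2,K\}\,H^4/\epsilon^2$$
samples. Conversely, for any $L$-regular features, $CKL^2H^4\log(2K)/\epsilon^2+CK^2H^2\log^2(H/\epsilon)$ non-adaptive samples suffice.

### 5.2 All Dimensions and All Exponents

**Theorem 5.**

(a) The supremum of $\epsilon^2N_X$ over feature bodies in $\mathbb R^K$ is $\Theta(H^3)$ for $K=2$, $\Theta(H^{7/2})$ for $K=3$, $\Theta(H^4/\log H)$ for $K=4$, and $\Theta(K^2H^4)$ for $K\ge5$. Finite MDPs attain these rates.

(b) For $M\ge27$, the supremum of $\epsilon^2N_X$ over bodies in $\mathbb R^5$ with at most $M$ anchors is $\Theta(\min\{M,H\}H^3)$.

(c) For every $\beta\in(3,4)$, there is a body in $\mathbb R^4$, independent of $H$, with $\epsilon^2N_X=\Theta(H^\beta)$. Here the constants depend on $\beta$.

**Remark 3 (Number of anchors).** Yang and Wang note that, when anchors outnumber features, their bound scales with the number of anchors. By part (b), every non-adaptive method has this linear dependence in the worst case, up to $H$ anchors.

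**Remark 4 (The factor $K$).** With a terminal coordinate, Theorems 1 and 2 give $c\Lambda\le\epsilon^2N_X/H^3\le CK\Lambda$. Both ends occur. The simplex has $\Lambda=K$, and Yang and Wang's algorithm meets the lower end up to logarithms. The family in Theorem 4 meets the upper end when $L^2\ge K$.

## 6 Related Literature

For tabular MDPs, Azar et al. (2013) and Sidford et al. (2018) established the cubic rate. We use the self-loop construction and total variance argument of the former, and the error-halving and variance reduction scheme of the latter.

Yang and Wang (2019) obtained the cubic rate under anchors. Cui and Yang (2020) and Wang, Yan and Fan (2021) did the same for plug-in solvers. Zanette et al. (2019) used approximate anchors with error of order $1/H$ to control extrapolation. These are sufficiency results.

Without anchors, Jia et al. (2019) proved a bound $\tilde O(KL^2H^4/\epsilon^2)$ under a variant of regularity, and Taupin et al. (2022) gave a bound $\tilde O(K^2H^4/\epsilon^2)$ using a fixed design and a stopping rule. Weisz et al. (2022) proved the lower bound $\Omega(K^2H^3/\epsilon^2)$ for all algorithms. Kitamura et al. (2023) matched it up to logarithms for $\epsilon\le1/H$, with non-stationary output policies, by adapting both the regression weights and the design to estimated variances. Step 4 of our algorithm follows their use of weights. Our lower bounds show that adapting the design is indispensable.

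The closest lower bounds concern batch data. Duan and Wang (2020) proved an error bound of order $H^2/\sqrt N$ for policy evaluation under a *given* data distribution. Zanette (2021) considered the *best* distribution chosen in advance, and proved exponential lower bounds when only the Q-functions are linear. The idea of hiding the relevant information in a cap of the feature set is his. In the linear transition model, polynomially many non-adaptive samples always suffice, and our obstruction comes from variance rather than identifiability. Related gains from adaptivity are known for linear bandits (Maiti et al., 2026), where a block construction like that of Theorem 4 is used, and for tomography of nearly pure quantum states (Mahler et al., 2013).

The upper bounds for $K=3,4$ use the nearest-point construction of Dudley (1974) and Bronshtein and Ivanov (1975) for approximating convex bodies by polytopes.

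## 7 Remarks

For algorithms that fix their queries in advance, the anchor assumption is essentially equivalent to the cubic rate. When it fails, the shape of the feature body determines the horizon exponent.

Our results have two limitations. Step 5 searches a net of size exponential in $K$, so Theorem 2 concerns samples only. Also, for a body without a terminal coordinate, our lower bound is in terms of $\tau$, and we do not know whether $\Lambda$ can replace it.

## A Proofs of Propositions 1, 2

For linear $g$ and linear $p>0$, the function $g^2/p$ is convex. Call it *normalized* if its maximum on $X$ is 1. For fixed $X$ and $H$, the normalized functions with $p\in\mathcal P$ are uniformly Lipschitz, because $|g|\le\sqrt H$ and $1\le p\le H$. They therefore form a totally bounded set in the sup norm.

For $f\in\mathcal F$ put $p_f=1+(H-1)f$. Every $p\in\mathcal P$ satisfies $p/\min_X p\le p_f$ for some $f\in\mathcal F$. Hence
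$$\nu\text{ is weakly balanced}\iff\int\frac{d\nu}{p_f}\ge1\ \text{ for all }f\in\mathcal F.\tag{3}$$
In particular $\tau\ge1$.

**Lemma 6.** For any feature map with body $X$, there is a balanced measure of mass at most $2\Lambda$ supported on finitely many feature vectors. The same holds for weakly balanced measures, with $2\tau$.

*Proof.* Start from a balanced measure of mass at most $1.5\Lambda$. Move its mass to a finite net so fine that the integral of each normalized function drops by at most $1/4$, and multiply by $4/3$. Then write each atom as a convex combination of feature vectors and split its mass accordingly. By convexity, this last step decreases no integral. The weak case is identical. ∎

**Lemma 7 (Tangent Lemma).** Let $g$ and $p>0$ be linear, with $g^2/p$ normalized. After possibly changing the sign of $g$, there are $x_0\in X$, $t>0$ and $f\in\mathcal F$ such that $g(x_0)=t$, $p(x_0)=t^2$, $f(x_0)=0$, and
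$$\max\{(g-t)^2,(\sqrt p-t)^2\}\le4(\max\nolimits_Xp)\,f\quad\text{on }X.$$
If $p\in\mathcal P$, then also $t\ge1$ and $p\le2t^2(1+4Hf)$.

*Proof.* Let $x_0$ maximize $g^2/p$, and choose the sign so that $t=g(x_0)>0$. The linear function $h=p-2tg+t^2$ vanishes at $x_0$. Since $|g|\le\sqrt p$,
$$\max\{(g-t)^2,(\sqrt p-t)^2\}\le h\le(\sqrt p+t)^2\le4\max\nolimits_Xp.$$
Take $f=h/\max_Xh$. If $h\equiv0$, then $g$ and $p$ are constant, and we take any $f\in\mathcal F$ with $x_0$ a minimizer of $f$. The last claim follows from $p\le2t^2+2(\sqrt p-t)^2$. ∎

*Proof of Proposition 1.* (a) By (1) and $1\le p\le H$, the measure $KH\rho$ is balanced. Conversely, let $\nu$ be balanced and put $A=\int xx^\top d\nu$. Condition (2) with $p\equiv1$ shows that $A$ is invertible and that $x^\top A^{-1}x\le1$ on $X$. Integrating against $\nu$ gives $K\le|\nu|$.

(b) The convex function $g^2/p$ attains its maximum at an anchor. So the counting measure on the anchors is balanced.

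(c) Fix $p\in\mathcal P$ and $g\ne0$. Put $a=128\lambda H\le H$ and $p'=p+a$. Scale $g$ so that $g^2/p'$ is normalized. Since $p'\le(1+a)p$, we have $\max_Xg^2/p\le1+a$.

Apply Lemma 7 to $g$ and $p'$, noting that $t^2\ge a$ and $\max p'\le2H$. On $\{f\le\lambda\}$, both $(g-t)^2$ and $(\sqrt{p'}-t)^2$ are at most $8H\lambda\le t^2/16$. On this set, therefore, $g^2/p\ge g^2/p'\ge9/25$. Thus $\int g^2/p\,d\nu\ge1/3$, and $3(1+a)\nu$ is balanced. ∎

*Proof of Proposition 2.* Take the weakly balanced $\nu$ of Lemma 6, and put $\lambda=4\tau/(H-1)\le5\tau/H$. By (3), every $f\in\mathcal F$ satisfies
$$1\le\nu\{f\le\lambda\}+\frac{2\tau}{(H-1)\lambda}=\nu\{f\le\lambda\}+\frac12.$$
So $\{f\le\lambda\}$ has probability at least $\theta=1/(4\tau)$ under $\nu/|\nu|$.

The $\varepsilon$-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989) states that, for a set family of VC dimension $K$, some $O(K\theta^{-1}\log\theta^{-1})$ points of the support meet every member of probability at least $\theta$. Halfspaces in dimension $K-1$ have VC dimension $K$, so the claim follows. ∎

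## B Proof of Theorem 1

Write $\eta=1/H$. We use $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$ and Pinsker's inequality $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

A *probe* consists of linear functions $q,u$ and points $x_1,x_2,x_3\in X$ such that
$$q(x_1)=\eta,\quad q(x_2)=2\eta,\quad q(x_3)=1,\quad u(x_1)=1,\quad|u(x_2)-1|\le\tfrac14,$$
$$|u|\le20H\min\{q,1-q\}\quad\text{on }X.\tag{4}$$
Its *information* is $\iota=u^2/(Hq(1-q))$, with $\iota=0$ wherever $u=0$.

**Lemma 8.** Let $Y$ be compact with $\operatorname{conv}Y=X$. Take finitely many probes whose points lie in $Y$. There is a single measure $\nu$ on $Y$ with $|\nu|\le C\epsilon^2N_X/H^3$ such that $\int\iota\,d\nu\ge1$ for each of these probes.

*Proof.* **States, features and rewards.** For each probe create two states, *on* and *off*.

- The *on* state has two actions, with features $x_1,x_2$ and rewards $r_1=\frac{1+\gamma}{1+2\gamma}\le\frac34$ and $r_2=1$.
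- The *off* state has one action, with feature $x_3$ and reward 0.

Add one more state with action set $Y$, where action $y$ has feature $y$ and reward 0. The feature body is $X$.

**Kernels.** Let $\Delta=400\epsilon/H^2$, so that $\Delta\le\eta/40$. Choose a probe and a sign. From every pair with feature $x$, move to that probe's *off* state with probability $q(x)\pm\Delta u(x)$, and otherwise to its *on* state. By (4), $|\Delta u|\le\frac12\min\{q,1-q\}$. So this is a valid linear kernel, and the chosen *off* state is absorbing.

**The policy reveals the sign.** Using action $i$ at the chosen *on* state gives value $r_i/D_i$, where
$$D_1=(1+\gamma)\eta\pm\gamma\Delta\le3\eta,\qquad D_2=(1+2\gamma)\eta\pm\gamma\Delta u(x_2)\le4\eta.$$
Therefore
$$\frac{r_1}{D_1}-\frac{1}{D_2}=\mp\frac{\gamma\Delta\,(1-r_1u(x_2))}{D_1D_2}.$$
Since $1-r_1u(x_2)\ge1/16$, the absolute value is at least $\Delta H^2/384>\epsilon$. An $\epsilon$-optimal policy thus determines the sign. For a successful algorithm, the two laws of its random seed and observed answers have total variation at least $1/3$. Their divergence is at least $2/9$.

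**Information.** Let $\mu(A)$ be the expected number of queries with feature in $A$, for an algorithm making at most $N_X$ queries. By non-adaptivity, $\mu$ depends on neither the probe nor the sign. A query at $x$ contributes divergence at most
$$\frac{(2\Delta u(x))^2}{q(x)(1-q(x))/4}=16\Delta^2H\,\iota(x).$$
The chain rule gives $16\Delta^2H\int\iota\,d\mu\ge2/9$ for every probe. Take $\nu=72\Delta^2H\mu$. ∎

*Proof of part (a).* Take $Y=X$. For $f\in\mathcal F$ put $q=p_f/H=\eta+\gamma f$ and $u=1-f$. Choose $x_1,x_2,x_3$ where $f$ equals $0$, $\eta/\gamma$ and $1$. Since $0\le u\le Hq$ and $u=(1-q)/\gamma$, this is a probe. Its information is $\iota=(1-f)/(\gamma p_f)\le2/p_f$.

Choose finitely many $f$ whose functions $1/p_f$ are $(1/\tau)$-dense, in sup norm, among all such functions. Lemma 8 gives $\nu$ with $4\int d\nu/p_f\ge2$ for the chosen $f$. If $4|\nu|<\tau$, then $4\int d\nu/p_f\ge1$ for all $f\in\mathcal F$. By (3), this contradicts the definition of $\tau$. Hence $\tau\le4|\nu|\le C\epsilon^2N_X/H^3$. ∎

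*Proof of part (b).* Let $\Lambda_0=\Lambda(X_0,H)$. By convexity, adding a unit atom at $x_\dagger$ to a balanced measure on $X_0$ gives a balanced measure on $X$. So $\Lambda\le\Lambda_0+1\le2\Lambda_0$.

Take $Y=X_0\cup\{x_\dagger\}$. Let $g^2/p$ be normalized on $X_0$, with $1\le p\le H$ there, and take $x_0,t,f$ from Lemma 7 applied to $X_0$. Define linear functions on $X$ by
$$q=\eta+f/2,\quad u=g/t\quad\text{on }X_0,\qquad q(x_\dagger)=1,\quad u(x_\dagger)=0.$$
Choose $y\in X_0$ with $f(y)=1$. Put $x_1=x_0$, $x_2=(1-2\eta)x_0+2\eta y$ and $x_3=x_\dagger$. Then $q$ takes the required values. Since $|u(y)|\le\sqrt H$, we also have $|u(x_2)-1|\le4/\sqrt H\le1/4$.

On $X_0$ we have $\eta\le q\le3/4$, and Lemma 7 gives $p\le16t^2Hq$. Hence
$$u^2\le16Hq\cdot\frac{g^2}{p}.$$
This yields $|u|\le4Hq\le12H\min\{q,1-q\}$ and $\iota\le64g^2/p$ on $X_0$. Condition (4) holds at $x_\dagger$ too, and extends to $X$ by convexity. So we have a probe, and $\iota(x_\dagger)=0$.

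Apply Lemma 8 to the probes of a finite $(1/\Lambda_0)$-dense set of normalized functions. Let $\nu'$ be the restriction of $128\nu$ to $X_0$. It integrates each chosen function to at least 2. If $|\nu'|<\Lambda_0$, it integrates every normalized function to at least 1, which contradicts the definition of $\Lambda_0$. So $\Lambda\le256|\nu|\le C\epsilon^2N_X/H^3$. ∎

If $X$ is a polytope, in both parts we may replace $Y$ by the vertices together with the finitely many probe points. The MDPs are then finite.

## C Proofs of Theorem 2 and Corollary 3

### C.1 Two Variance Bounds

Let $\sigma_x^2(V)$ be the variance of $V$ under $P_x$.

**Lemma 9 (One Design for All Variances).** Let $\nu$ be balanced and $V:\mathcal S\to[0,H]$. Put $\omega(x)=H+\gamma\sigma_x^2(V)$. For every linear $g$ and every $x\in X$,
$$g(x)^2\le\omega(x)\int\frac{g^2}{\omega}\,d\nu.$$

*Proof.* Fix $x$, and let $\bar v$ be the mean of $V$ under $P_x$. The function
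$$p(y)=1+\frac\gamma H\,\mathbb E_{s\sim P_y}(V(s)-\bar v)^2$$
is linear in $y$, and $1\le p\le1+\gamma H=H$. Moreover $Hp(y)\ge\omega(y)$, with equality at $y=x$. Apply (2). ∎

The next lemma is a form of the standard total variance bound.

**Lemma 10.** For any policy $\pi$, let $\sigma^\pi(s)=\sigma_{\phi(s,\pi(s))}(v^*)$. Then $(I-\gamma P^\pi)^{-1}\sigma^\pi\le\sqrt3H^{3/2}$ entrywise.

*Proof.* Let $z=H-v^*\in[0,H]^{\mathcal S}$. From $v^*\ge\gamma P^\pi v^*$ we get $P^\pi v^*\le v^*+1$, that is, $P^\pi z\ge z-1$. Hence $(P^\pi z)^2\ge z^2-2z$; where $z<1$ this holds because the right side is nonpositive. It follows that
$$(\sigma^\pi)^2=P^\pi z^2-(P^\pi z)^2\le\gamma P^\pi z^2-z^2+3H.$$
So $(I-\gamma P^\pi)^{-1}(\sigma^\pi)^2\le3H^2$. The matrix $(I-\gamma P^\pi)^{-1}$ is nonnegative with row sums $H$, and Cauchy–Schwarz finishes the proof. ∎

### C.2 One Phase

Put $w^*=\Psi v^*$, so that $V_{w^*}=v^*$. We use $\|\Psi U\|\le\|U\|_\infty$ and $\|V_w-V_{w'}\|_\infty\le\gamma\|w-w'\|$.

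**Lemma 11.** Suppose a phase starts with $\|w-w^*\|\le b$. With probability at least $1-2\delta$, it ends with $\|w-w^*\|\le b/2$ and with $\pi_w$ being $(b/2)$-optimal.

*Proof.* Condition on the earlier phases. Then $V$ and $W$ are fixed, $\|V-v^*\|_\infty\le b$, and $\|V_{w'}-V\|_\infty\le4b$ for all $w'\in W$.

**Coarse batch.** Let $G=\sum_ix_ix_i^\top$. By (1), $x^\top G^{-1}x\le K/m$ on $X$. For fixed $U$ and a Euclidean unit vector $v$, the quantity $v^\top G^{1/2}(\hat\Psi-\Psi)U$ is a linear combination of the independent centered variables $U(s_i)-\mathbb EU(s_i)$. Its squared coefficients sum to one. Hoeffding's inequality over a $\frac12$-net of at most $5^K$ unit vectors gives
$$\|(\hat\Psi-\Psi)U\|\le C\|U\|_\infty\sqrt{K(K+\log(1/\delta'))/m}$$
with probability at least $1-\delta'$. Take $\delta'=\delta/(|W|+2)$, so that $\log(1/\delta')=O(KJ)$. With probability at least $1-\delta$,
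$$\|(\hat\Psi-\Psi)U\|\le\frac{\|U\|_\infty}{200H}\quad\text{for }U=V,\ U=V^2,\text{ and }U=V_{w'}-V\ \ (w'\in W).\tag{5}$$
Condition on a coarse batch satisfying (5). Then $|\hat\omega-\omega|\le H/50$, so $\omega/2\le\hat\omega\le2\omega$.

**Fine batch.** Let $\xi=\hat u-\Psi V$. Each summand in Step 4 has mean $\Psi V-\hat\Psi V$, so $\xi$ is an average of $n$ independent centered vectors. Using $\|\hat\Psi V-\Psi V\|\le1$ and $\sigma_x^2(V)+1\le4\hat\omega(x)$,
$$\mathbb E\,\xi^\top\Sigma\xi\le\frac1n\int x^\top\Sigma^{-1}x\,\frac{\sigma_x^2(V)+1}{\hat\omega(x)^2}\,d\mu(x)\le\frac{4K}n.$$
By Markov's inequality, $\xi^\top\Sigma\xi\le4K/(n\delta)$ with probability at least $1-\delta$. On this event, Lemma 9 gives, for all $x\in X$,
$$(x^\top\xi)^2\le2|\nu|\,\omega(x)\,\xi^\top\Sigma\xi\le\alpha^2\omega(x),\qquad\alpha^2:=\frac{16K\Lambda}{n\delta}.$$

Put $D=\alpha(3H^{3/2}+Hb)$. The choice of $n$ ensures $D\le b/20$. Let $\Phi^\pi$ have rows $\phi(s,\pi(s))^\top$. Since $\sqrt{\omega(x)}\le\sqrt H+\sigma_x(v^*)+b$, Lemma 10 yields
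$$\|\xi\|\le D,\qquad(I-\gamma P^\pi)^{-1}|\Phi^\pi\xi|\le D\quad\text{for every }\pi.\tag{6}$$

**Small residuals give good policies.** Define $R(w')=w'-\xi-\Psi V_{w'}$, and suppose $\|R(w')\|\le\kappa$. For every policy $\pi$,
$$V_{w'}\ge r^\pi+\gamma P^\pi V_{w'}+\gamma\Phi^\pi(\xi+R(w')),$$
with equality for $\pi=\pi_{w'}$. Apply this to an optimal policy and to $\pi_{w'}$. By (6),
$$v^*-(D+H\kappa)\le V_{w'}\le v^{\pi_{w'}}+(D+H\kappa).$$
Since $w'-w^*=\Psi(V_{w'}-v^*)+\xi+R(w')$, we conclude that
$$\max\{\|v^*-v^{\pi_{w'}}\|_\infty,\ \|w'-w^*\|\}\le2(D+H\kappa).\tag{7}$$

**The update has a small residual.** The map $w'\mapsto\xi+\Psi V_{w'}$ is a $\gamma$-contraction, so it has a fixed point. By (7) with $\kappa=0$, this point is within $2D\le b$ of $w^*$. It thus lies in the ball of Step 5, and its nearest point in $W$ has $\|R\|\le2\zeta$.

By (5), the objective in Step 5 differs from $\|R\|$ by at most $\zeta$ on $W$. Its minimizer therefore has $\|R\|\le4\zeta$. The right side of (7) is then at most $2(b/20+4b/50)<b/2$. ∎

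### C.3 Conclusion

*Proof of Theorem 2.* Initially $\|w^*\|\le H\le2^J\epsilon$. By Lemma 11, all phases succeed except with probability $\sum_{j\ge1}2^{-j}/3\le1/3$. The last phase has $b=2\epsilon$, so the output is $\epsilon$-optimal.

The fine batches use at most
$$CK\Lambda\sum_{j=1}^J2^j\Big(\frac{H^3}{4^j\epsilon^2}+H^2\Big)\le \frac{CK\Lambda H^3}{\epsilon^2}$$
samples. The coarse batches use at most $J(m+K^2)\le CK^2H^2J^2$. This obeys the same bound, because $J^2\le CH/\epsilon$ and $K\le\Lambda$. ∎

*Proof of Corollary 3.* Part (a) follows from Theorem 1(a) and Proposition 2. Part (b) follows from Proposition 1(c) and Theorem 2.

In part (c), sufficiency follows from Proposition 1(b) and Theorem 2. For necessity, part (a) gives sets of $O(1/H)$-anchors whose size stays bounded as $H\to\infty$. By compactness, a subsequence converges to a finite set $Y$. Then $\min_Yf=0$ for every $f\in\mathcal F$, so $X=\operatorname{conv}Y$. The vertices of $X$ are feature vectors, and they are exact anchors. ∎

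## D Proof of Theorem 4

**Features.** Put
$$d=\min\{\lfloor(L-5)^2/4\rfloor,\ K-6\},\qquad B=\lfloor(K-1)/(d+5)\rfloor.$$
Then $Bd^2\ge cK\min\{L^2,K\}$. Divide the coordinates into $B$ blocks of size $d+5$ and at least one spare coordinate. A feature *in block $j$* vanishes outside that block. Inside it, the feature equals $(1,z,y)$, where $z\in\mathbb R^4$ and $y\in\mathbb R^d$ have Euclidean norm at most 1.

Let $\eta=1/H$, and let $Z$ be a finite $\eta$-net of the unit sphere of $\mathbb R^4$. There are three kinds of states.

- For each $j\le B$ and $z_0\in Z$, the state $(j,z_0)$ has actions $a\in\{\pm1\}^d$. Action $a$ has reward 1 and feature $(1,z_0,a/\sqrt d)$ in block $j$.
- The state *off* has one action, with reward 0. Its feature is a spare unit vector.
- One further state has $K$ actions with reward 0. Their features are all spare unit vectors and, in each block, the vectors $(1,0,0)$, $(1,e_i,0)$ and $(1,0,e_i)$.

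The last $K$ features form a basis. The coefficients of $(1,z,y)$ in this basis have $\ell_1$ norm at most $1+2\|z\|_1+2\|y\|_1\le5+2\sqrt d\le L$. So the features are $L$-regular.

**Kernels.** Let $\Delta=70\epsilon/H^2\le\eta/2$. A kernel is indexed by $(j,z_0)$ and $\theta\in\{\pm1\}^d$. A pair with feature $(1,z,y)$ in block $j$ moves to *off* with probability
$$q=\eta+\frac{1-z\cdot z_0}4-\Delta\,\frac{\theta\cdot y}{\sqrt d},$$
and otherwise to $(j,z_0)$. All other pairs move to *off*. This kernel is linear, and $(\eta+1-z\cdot z_0)/4\le q\le3/4$.

**The policy estimates $\theta$.** At $(j,z_0)$, an action at Hamming distance $k$ from $\theta$ has $q=\eta-\Delta+2k\Delta/d$ and value $1/(\eta+\gamma q)$. Its loss relative to action $\theta$ is at least
$$\frac{2\gamma k\Delta/d}{(2.5\eta)^2}\ge\frac{10k\epsilon}d.$$
So an $\epsilon$-optimal policy has $k\le d/10$, and a successful algorithm has $\mathbb Ek\le0.4d$.

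Let $\mathbb P_\theta$ be the law of the seed and answers, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. For uniform $\theta$ and $i$, the two-point testing bound in each coordinate gives
$$\mathbb Ek\ge\frac d2\big(1-\mathbb E\,\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})\big).$$
The mean total variation is therefore at least $1/5$. By Pinsker's and Jensen's inequalities, the mean divergence is at least $2/25$. This holds for every $(j,z_0)$.

**Information.** A query outside block $j$ contributes no divergence. A query at $(1,z,y)$ in block $j$ contributes at most $64\Delta^2y_i^2/(d(\eta+1-z\cdot z_0))$. Its average over $i$ is at most
$$\frac{64\Delta^2}{d^2(\eta+1-z\cdot z_0)}.$$

Now choose $j$ uniformly, and obtain $z_0$ by rounding a uniform unit vector $z'\in\mathbb R^4$ to $Z$. Then $\eta+1-z\cdot z_0\ge1-z\cdot z'$. For a unit vector $z$,
$$\mathbb E\frac1{1-z\cdot z'}=\frac2\pi\int_0^\pi\frac{\sin^2t}{1-\cos t}\,dt=2.$$
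By convexity the expectation is at most 2 throughout the unit ball. The $N$ queries are independent of $(j,z_0)$, so $2/25\le128\Delta^2N/(Bd^2)$. This gives $N\ge cBd^2H^4/\epsilon^2$.

**Upper bound.** In Algorithm 1, replace Step 4 as follows. Take $\lceil CL^2H^4\log(2K/\delta)/b^2\rceil$ samples at each of the $K$ representative pairs. Let $\hat u$ be $\Phi_{\mathcal K}^{-1}$ applied to the empirical means of $V$.

By Hoeffding's inequality and regularity, $\|\xi\|\le b/(20H)$ with probability at least $1-\delta$. So (6) holds with $D=b/20$, and the rest of Appendix C is unchanged. Summing over the phases gives the stated bound. ∎

## E Proof of Theorem 5

### E.1 Lower Bounds from Quadratic Features

Let $n\le4$ and $x(z)=(1,z,|z|^2)\in\mathbb R^{n+2}$, where $|\cdot|$ is the Euclidean norm. For compact $E\subset[0,1]^n$, put $X_E=\operatorname{conv}x(E)$. For all sets $E$ used below, $x(E)$ spans $\mathbb R^{n+2}$.

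**Lemma 12.** Let $\mu$ be a probability measure on $E$, and let $\mu^*(t)$ be the largest mass of a ball of radius $t$. Then, for the body $X_E$,
$$\frac1\tau\le C\sum_{j\ge0:\ 2^j\le4\sqrt H}4^{-j}\,\mu^*\big(2^j/\sqrt H\big).$$

*Proof.* For $y\in E$, the formula $p_y(x(z))=1+(H-1)|z-y|^2/4$ defines a member of $\mathcal P$ with minimum 1. If $\nu$ is weakly balanced, then $\int d\nu/p_y\ge1$. Average over $y\sim\mu$ and use the convexity of $1/p_y$:
$$1\le|\nu|\,\max_{z\in E}\int\frac{d\mu(y)}{1+(H-1)|z-y|^2/4}.$$
Split the integral into the ball of radius $1/\sqrt H$ around $z$ and the dyadic shells with outer radii $2^j/\sqrt H$. On shell $j$ the integrand is at most $32\cdot4^{-j}$. ∎

Let $E$ be the uniform grid with $k^n$ points, $k\ge3$, and let $\mu$ be uniform on it. Then $\mu^*(t)\le C(k^{-n}+t^n)$, and Lemma 12 gives
$$\tau\ge c\min\{k^n,T_n\},\qquad T_1=\sqrt H,\quad T_2=\frac H{\log H},\quad T_3=T_4=H.\tag{8}$$
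For $E=[0,1]^n$, Lebesgue measure gives $\tau\ge cT_n$ in the same way.

Theorem 1(a) and (8) with large $k$ prove the lower bounds in part (a) for $3\le K\le6$. For $K=2$ use $\tau\ge1$. For $K\ge7$ use Theorem 4 with $L=K$.

For part (b), the lower bound is (8) with $n=3$ and $k=\lfloor M^{1/3}\rfloor$. The upper bound follows from Theorem 2 and $\Lambda\le\min\{M,5H\}$.

### E.2 Upper Bounds in Part (a)

By Theorem 2 it suffices to bound $\Lambda$. Proposition 1 covers $K\ge5$, and also $K=2$, where $X$ is a segment.

Let $K\in\{3,4\}$. By John's theorem, we can identify the hyperplane of $X$ with $\mathbb R^{K-1}$ so that $X$ contains the unit ball and lies in the concentric ball of radius 3. Let $\Pi$ be the nearest-point map onto $X$. Let $\mu$ be the law of $\Pi(z)$ for $z$ uniform on the concentric sphere of radius 4.

Suppose $f\in\mathcal F$ vanishes at $x_0\in X$, and put $v=-\nabla f/|\nabla f|$. Choose $\ell\ge1$ so that $z_0=x_0+\ell v$ lies on the sphere. Then $\Pi(z_0)=x_0$. We claim that $y=\Pi(z)$ satisfies
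$$|y-x_0|\le|z-z_0|,\qquad f(y)\le|z-z_0|^2.\tag{9}$$
The first inequality holds because $\Pi$ is nonexpansive. For the second, use $(z-y)\cdot(x_0-y)\le0$ to get
$$\ell\,v\cdot(x_0-y)=(z_0-z)\cdot(x_0-y)+(z-y)\cdot(x_0-y)-|x_0-y|^2\le|z-z_0|^2.$$
Since $f(y)=|\nabla f|\,v\cdot(x_0-y)$ and $|\nabla f|\le1$, this proves (9).

**Three features.** By (9), $\mu\{f\le1/H\}\ge c/\sqrt H$ for all $f\in\mathcal F$. Proposition 1(c) gives $\Lambda\le C\sqrt H$.

**Four features.** Let $g^2/p$ be normalized, with $p\in\mathcal P$. If $\max_X|g|\ge H^{1/4}$, then (1) gives
$$\int\frac{g^2}p\,d\rho\ge\frac1{4\sqrt H}.$$
Otherwise $|\nabla g|\le H^{1/4}$, since $X$ contains the unit ball. Take $x_0,t,f$ from Lemma 7. When $s=|z-z_0|\le H^{-1/4}/2$, (9) gives $g(y)\ge t/2$ and $p(y)\le2t^2(1+4Hs^2)$. The distance $s$ has density $s/32$, so
$$\int\frac{g^2}p\,d\mu\ge\int_0^{H^{-1/4}/2}\frac{s\,ds}{256(1+4Hs^2)}=\frac{\log(1+\sqrt H)}{2048\,H}.$$
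Together the two cases show that $C(H/\log H)(\rho+\mu)$ is balanced. So $\Lambda\le CH/\log H$.

### E.3 Proof of Part (c)

Here constants may depend on $\beta$. Put $\alpha=2(\beta-3)\in(0,2)$ and $h=4^{-1/\alpha}<1/2$. Let $E\subset[0,1]^2$ be the Cantor set obtained by repeatedly replacing each square by its four corner squares, scaled by $h$. At level $j$ there are $4^j$ squares of side $h^j$, and all their corners belong to $E$.

The measure giving mass $4^{-j}$ to each level-$j$ square has $\mu^*(t)=O(t^\alpha)$. Since $\alpha<2$, Lemma 12 gives $\tau=\Omega(H^{\alpha/2})$.

For the upper bound, take $f\in\mathcal F$. The function $f(x(z))$ is an affine function of $z$ plus $a|z|^2$, and $|a|=O(1)$ because $\mathcal F$ is bounded. It vanishes at some $z\in E$. Write $z=\sum_i\theta_iz_i$ as a convex combination of the corners of its level-$j$ square. Then
$$\sum_i\theta_if(x(z_i))=a\sum_i\theta_i|z_i-z|^2=O(h^{2j}).$$
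So the $4^{j+1}$ corners are $O(h^{2j})$-anchors. Take the least $j$ for which this error bound is at most $1/H$. Proposition 1(c) gives $\Lambda=O(4^j)=O(H^{\alpha/2})$.

Theorems 1 and 2 now give $\epsilon^2N_{X_E}=\Theta(H^{3+\alpha/2})=\Theta(H^\beta)$. ∎
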